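# An Area Law for Task Augmentation in Meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Task augmentation lets a meta-learner train on more tasks than were collected. We ask how many real tasks are still needed when nothing is known about how the tasks are related. We consider tasks with a finite label set and a shared input distribution, where training tasks can be labelled at any sampled inputs. The meta-learner is unrestricted and minimizes cross-entropy on episodes of length $K$. Let $A$ bound the area between the Bayes-optimal learning curve of a typical task and the lowest value of that curve. We construct one augmentation that, for every task distribution, drives the excess loss averaged over shot counts to zero as $K\to\infty$, using $\exp(A+o(K))$ real tasks. For deterministic labels, unaugmented training pays for the whole area under the curve. Our exponent is optimal in the worst case: every decreasing step-shaped curve arises from task distributions on which no method succeeds with a smaller exponent. The proof compresses an arbitrary distribution to a size governed by its dual total correlation, using an inequality for von Neumann entropy. The augmentation is not computationally efficient.

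## 1. Introduction

Meta-learning uses past tasks to learn how to solve a new task from a few examples. When past tasks are scarce, an expressive meta-learner can store them instead. It may then ignore the support set (Yin et al., 2020), or use it only to select one of the stored tasks (Rajendran et al., 2020; Raventós et al., 2023).

Task augmentation responds by producing synthetic tasks. Yao et al. (2021) introduced two such methods, MetaMix and Channel Shuffle, along with two mutual-information criteria for an effective augmentation. Their first criterion concerns how strongly the query prediction depends on the support set. These criteria leave the main quantitative question open: *how many real tasks can augmentation replace?*

Channel Shuffle suggests where a saving could come from. It recombines the coordinates of existing objects, and when coordinates are independent, a few objects yield exponentially many valid ones. We let the $K$ labels of an episode play the role of channels. They are dependent, but each retains some uncertainty given all the others. One might hope to synthesize this residual randomness without collecting tasks to cover it. The difficulty is that the admissible changes to one label depend on all the other labels in an unknown way.

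We show that all of the residual randomness can be synthesized, to first order in the exponent. Let $L_k$ be the cross-entropy of the Bayes-optimal learner after $k$ shots, and suppose for now that all tasks share this curve. Then the number of real tasks that suffices is

$$
\underbrace{\exp\Big(\sum_{k<K}(L_k-L_{K-1})+o(K)\Big)}_{\text{with augmentation}},
\qquad\text{compared with}\qquad
\underbrace{\exp\Big(\sum_{k<K}L_k-o(K)\Big)}_{\text{needed without it, for deterministic labels}}.
$$

Our results concern finite label sets, shared inputs, and unrestricted meta-learners trained with cross-entropy. The contributions are as follows.

1. We give a universal, computationally inefficient augmentation that attains the left-hand bound for every task distribution. The guarantee is averaged over the first $K$ shot counts and allows tasks to have different curves.
2. We prove a matching lower bound against all meta-learning methods, for every decreasing step-shaped learning curve.
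3. We show that augmentations which keep the inputs and label them sequentially from a bounded number of real tasks can miss the exponent by an arbitrarily large factor.

## 2. Preliminaries

Inputs are drawn from a distribution $P_X$ on a finite set $\mathcal X$, whose size plays no role. Labels lie in a set $\mathcal Y$ of size $a\ge2$. Logarithms are natural, and $\alpha=1+\log a$.

A task $\mathcal T$ is a conditional law $\mathcal T(y\mid x)$, drawn from an arbitrary distribution $p(\mathcal T)$. An episode consists of $K$ independent examples $(X_i,Y_i)$ from one task. At $k$ shots, the first $k$ examples form the support set $\mathcal D_k$ and the next is the query. We write $q_x$ for the law of $Y_{1:K}$ given $X_{1:K}=x$, averaged over tasks.

The Bayes-optimal learner knows $p(\mathcal T)$ and predicts with the true conditional law $p^*$. Its learning curve on a task, and its mean curve, are

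$$
L_k(\mathcal T)=\mathbb E\big[-\log p^*(Y_{k+1}\mid \mathcal D_k,X_{k+1})\,\big|\,\mathcal T\big],\qquad L_k=\mathbb E L_k(\mathcal T).
$$

By exchangeability, $\log a\ge L_0\ge L_1\ge\cdots$.

We are given $n$ independent training tasks, each of which can be labelled at any inputs. An *augmentation* turns them into a kernel $Q_x(y)$. A synthetic episode is obtained by drawing $x\sim P_X^K$ and $y\sim Q_x$.

The meta-learner minimizes the expected query cross-entropy on synthetic episodes over all predictors, for each $k<K$. It therefore predicts with the synthetic conditional law. Let $\hat L_k$ be its loss on a fresh real task. Its *excess loss* is

$$
\mathcal E=\frac1K\sum_{k<K}\big(\mathbb E\hat L_k-L_k\big).
$$

By Pinsker's inequality, its average excess classification error is at most $\sqrt{2\mathcal E}$.

The chain rule, in the order $X_1,Y_1,X_2,Y_2,\dots$, gives

$$
\mathcal E\le \frac1K\,\mathbb E\,\mathrm{KL}(q_X\|Q_X).\tag{1}
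$$

Equality holds if $Q$ is *sequential*, meaning that the law of the first $k$ labels depends only on the first $k$ inputs, for every $k$.

Tasks with their own input distributions fit this model if $\mathcal X$ is a single point and $\mathcal Y$ is the finite set of possible examples. The loss is then that of predicting the whole next example.

## 3. Task Augmentation

We first define the quantity that controls the number of tasks.

**Definition 1 (Learning area).** The learning area of a task is

$$
A_K(\mathcal T)=\sum_{k<K}\Big(L_k(\mathcal T)-\min_{j<K}L_j(\mathcal T)\Big).
$$

If all tasks share one curve, then

$$
A_K=\sum_{k<K}(I_{K-1}-I_k)=H(Y\mid X)-\sum_{i=1}^KH(Y_i\mid Y_{-i},X),
$$

where $I_k=I(Y_{k+1};\mathcal D_k\mid X_{k+1})$. The quantity $I_k$ is the Bayes-optimal counterpart of the support dependence in the first criterion of Yao et al. (2021). Thus what matters is how late this dependence builds up. The last expression is the *dual total correlation* of the labels (Han, 1978).

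**A universal augmentation.** Appendices A and B construct a family $\mathcal Q$ of $O(K2^n)$ distributions on $\mathcal Y^K$, depending only on $a$, $K$ and $n$. It contains an approximation to every episode law whose area is somewhat below $\log n$. The augmentation samples from the progressive mixture over this family (Barron, 1987; Yang & Barron, 1999).

> **Algorithm 1: Generating one synthetic episode**
>
> 1. Draw $x\sim P_X^K$.
> 2. Label $x$ with each training task, obtaining $y^{(1)},\dots,y^{(n)}$.
> 3. Draw $j$ uniformly from $\{0,\dots,n\}$.
> 4. Draw $q'\in\mathcal Q$ with probability proportional to $\prod_{i\le j}q'(y^{(i)})$.
> 5. Draw $y\sim q'$ and return $(x,y)$.

The sampling rule is standard. The new ingredient is that so small a family exists.

## 4. Theoretic Analysis

**Analysis of the universal augmentation.** Our main result places no condition on $p(\mathcal T)$ or $P_X$.

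**Theorem 1.** *There is an absolute constant $c$ such that, with $\delta=c\,\alpha^2K^{-1/80}$, Algorithm 1 satisfies*

$$
\mathcal E\le\delta+\log a\cdot\mathbb P\big(A_K(\mathcal T)>\log n-\delta K\big)
$$

*for every task distribution in the model of Section 2.*

For fixed $a$, if $A_K(\mathcal T)\le A$ with probability tending to one, then $\exp(A+o(K))$ tasks give $\mathcal E\to0$. We have not optimized the rate $K^{-1/80}$.

The proof compresses the set of typical label vectors, starting from a list of all its points. It then repeats two steps.

- *Thinning.* We allow one more block of labels to vary freely and discard most of the stored descriptions. Every typical vector is still likely to be covered, but some invalid vectors are admitted.
- *Repair.* The enlarged set still predicts single labels almost optimally. Given such predictors, the square roots of all compatible distributions correlate with one low-dimensional space. A few vectors from that space remove the excess.

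Repair prevents the errors of thinning from accumulating. Its cost matches the size of the thinned description, which is why the area enters the exponent with coefficient one.

**Analysis of optimality.** Fix $0<\theta_1<\dots<\theta_r<1$ and weights $w_1,\dots,w_r>0$ with $w_0=1-\sum_{j\ge1}w_j\ge0$. Put

$$
f(v)=w_0+\sum_{j:\theta_j>v}w_j,\qquad \mathsf A=\int_0^1\big(f(v)-f(1)\big)dv=\sum_{j\ge1}w_j\theta_j .
$$

Such step functions approximate every non-increasing function from $[0,1]$ to $[0,1]$ in $L^1$.

**Theorem 2.** *Fix $a$, $f$ and $\rho<\mathsf A$. For each $K$, take any meta-learning method that sees $n\le a^{\rho K}$ training tasks in full. There are task distributions with deterministic labels such that, as $K\to\infty$:*

1. *$L_{\lfloor vK\rfloor}\to f(v)\log a$ at every continuity point $v\in(0,1)$ of $f$;*
2. *$A_K(\mathcal T)/K\to\mathsf A\log a$ in probability;*
3. *the excess loss of the method satisfies $\liminf\mathcal E\ge(1-\theta_r)w_r\log a$.*

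Theorem 1 succeeds on every such sequence with $a^{\rho K}$ tasks once $\rho>\mathsf A$. The area is therefore the exact worst-case exponent.

**Analysis of training without augmentation.** For deterministic labels, the plain meta-learner assigns probability zero to any label sequence that no training task produces.

**Proposition 1.** *If labels are deterministic, the probability that some training task agrees with all labels of a fresh episode is at most*

$$
\mathbb P\Big(\sum_{k<K}L_k(\mathcal T)\le\log n+2K^{3/4}\Big)+O(\alpha K^{-1/4}).
$$

With a common curve, augmentation thus saves a factor $\exp(KL_{K-1}-o(K))$.

For example, let the inputs fall into $10K$ equally likely unknown groups, and let each task give every group a fair random bit. Then $L_k=(1-\frac1{10K})^k\log2$. Plain training needs about $2^{0.95K}$ tasks, while Algorithm 1 needs at most about $2^{0.047K}$. A method designed for groups could do better still, but Algorithm 1 is not told that they exist.

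**Analysis of augmentations that combine few tasks.** Call an augmentation *$b$-ary* if it draws $b$ training tasks uniformly with replacement and labels the inputs by a fixed sequential kernel that depends on those tasks. Label noise and label permutation are $1$-ary. Splicing the labelling rules of two tasks is $2$-ary.

**Theorem 3.** *For all integers $b,h\ge1$ there is $\gamma>0$ such that the following holds for large $K$. For every $b$-ary augmentation with $\log n\le K/(20b)$, some distribution of binary tasks has $A_K(\mathcal T)\le K/(2h)$ for all tasks and $\mathcal E\ge\gamma$.*

The ratio of the two exponents is $h/(10b)$, which is unbounded. Theorem 3 does not cover methods that alter the inputs or act in a learned hidden layer.

## 5. Discussion with Related Works

Task augmentations include label perturbation (Rajendran et al., 2020), mixing and channel replacement within a task (Yao et al., 2021), and interpolation between tasks (Yao et al., 2022). Their analyses use information criteria or the regularizer induced in a specified model. General bounds on the number of tasks usually depend on a chosen class of representations (Baxter, 2000; Maurer et al., 2016; Aliakbarpour et al., 2024). Task-diversity thresholds have been studied for in-context linear regression (Raventós et al., 2023; Lu et al., 2024). Theorem 1 competes with the Bayes-optimal learner without a model class.

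The closest results concern distributions with little dependence. Sharan et al. (2018) predict with KL error $\varepsilon$ from $I/\varepsilon$ recent observations, where $I$ is the information between past and future. With a common curve, their argument gives $a^{O(A_K/\varepsilon)}$ tasks in our setting. Austin (2018) shows that a law on $K$ coordinates with dual total correlation $o(K)$ is close, in transportation distance, to a small mixture of products. When the area is proportional to $K$ and the error tends to zero, neither result improves on the trivial bound $a^K$. Our theorems give the sharp exponent in that regime.

Dual total correlation also bounds the number of sampling steps in discrete diffusion (Chen et al., 2025; Dmitriev et al., 2026). Recent sample bounds for those models use latent structure or effective support size (Wu & Cai, 2026; Yoon & Chakraborty, 2026). Areas of learning curves appear as complexity measures in Bialek et al. (2001) and Whitney et al. (2020).

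Our repair step uses the relative entropy of coherence (Baumgratz et al., 2014), and its key inequality follows the superadditivity argument of Xi et al. (2015). For product distributions, the step corresponds to counting low-degree polynomials, as in Linial et al. (1993). To our knowledge, its use for arbitrary distributions and its combination with thinning are new.

## 6. Conclusion

For finite labels and shared inputs, the learning area determines the worst-case exponential number of tasks needed to match the Bayes-optimal learner. One augmentation attains this exponent without knowing how the tasks are related. The result is asymptotic and information-theoretic. An efficient construction and the true size of the $o(K)$ term remain open.

## A. Construction of the Universal Family (Detailed Proof)

### A.1 Notation and statement

Let $t$ be an integer larger than an absolute constant, and assume $\alpha\le t$. All constants in $O(\cdot)$ in Appendices A and B are absolute. Set

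$$
g=t^3,\quad z=t^4,\quad m=t^6,\quad M=t^7,\quad D=t^8,
$$

$$
\tau=t^{-1/10},\qquad \eta=\alpha\tau^4D,\qquad R=\alpha^2\tau D.
$$

Then $\alpha M\le\eta\le R$.

Let $d\le D$ be a positive multiple of $M$. Split $[d]$ into consecutive *blocks* $B$ of size $m$, and into consecutive *groups* $J$ of size $M$. There are at most $t^2$ blocks and at most $t$ groups. The subscript $-Z$ denotes the coordinates outside $Z$.

For a distribution $q$ on $\mathcal Y^d$ and a point $y$ in its support, define

$$
\ell(y)=-\log q(y),\qquad \ell_Z(y)=-\log q(y_Z\mid y_{-Z}),\qquad
s_B(y)=\frac mz\operatorname*{avg}_{Z\subset B,\,|Z|=z}\ell_Z(y),
$$

$$
\Delta(y)=\ell(y)-\sum_J\ell_J(y),\qquad
\varphi(y)=\sum_J\Big|\ell_J(y)-\sum_{B\subset J}s_B(y)\Big|.
$$

Here $\Delta$ is a pointwise dual total correlation. The quantity $\varphi$ compares the residual uncertainty at two scales.

**Theorem 4.** *There is an absolute constant $c_1$ with the following property. For each $n\ge1$ there is a family $\mathcal Q_d$ of at most $2^{n+1}$ strictly positive distributions on $\mathcal Y^d$ such that every $q$ satisfies*

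$$
\min_{q'\in\mathcal Q_d}\mathrm{KL}(q\|q')\le O(\alpha m)+d\log a\cdot q\big(\varphi>\eta\ \text{ or }\ \Delta>\log n-c_1R\big).
$$

We build $\mathcal Q_d$ from binary descriptions. All descriptions refer to a fixed decoder that knows $a,t,d$ but not $q$. Making a nonempty description self-delimiting costs a constant factor in length.

### A.2 Entropy after conditioning

**Lemma 1.** *Let $q(E)\ge e^{-\gamma}$ and $\mu=q(\cdot\mid E)$. Let $B$ be a block.*

*(a) For every $Z$, we have $\mathbb E_\mu\ell_Z-\gamma\le H_\mu(Y_Z\mid Y_{-Z})\le\mathbb E_\mu\ell_Z$.*

*(b) $H_\mu(Y_B\mid Y_{-B})\ge\mathbb E_\mu s_B-\gamma m/z$.*

*(c) Some $Z\subset B$ of size $z-1$ satisfies*

$$
\sum_{i\in B\setminus Z}H_\mu(Y_i\mid Y_{-(Z\cup\{i\})})\ge\mathbb E_\mu s_B-\gamma m/z-z\log a.
$$

*(d) $\mathbb E_qs_B\ge\sum_{i\in B}H_q(Y_i\mid Y_{-i})$.*

*Proof.* The difference $\mathbb E_\mu\ell_Z-H_\mu(Y_Z\mid Y_{-Z})$ is a conditional KL divergence. It lies between $0$ and $\mathrm{KL}(\mu\|q)\le\gamma$, which proves (a).

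Let $h_j$ be the average of $H_\mu(Y_Z\mid Y_{-Z})$ over the $j$-subsets of $B$. By the chain rule, $h_j-h_{j-1}$ is the average of $H_\mu(Y_i\mid Y_{-Z})$ over such sets $Z$ and $i\in Z$. These increments are nondecreasing and lie in $[0,\log a]$. Hence

$$
h_m\ge\frac mzh_z\ge mh_1,\qquad h_z-h_{z-1}\ge\frac{h_z}{z}.
$$

By (a), $(m/z)h_z\ge\mathbb E_\mu s_B-\gamma m/z$, which gives (b). The sum in (c) has average $(m-z+1)(h_z-h_{z-1})\ge(m/z)h_z-z\log a$, which gives (c). For (d), take $\mu=q$, so that $(m/z)h_z=\mathbb E_qs_B$. ∎

Conditioning $q$ on the coordinates outside a set $V$ does not change $\ell_Z$ for $Z\subset V$. We may therefore apply Lemma 1 to such conditional laws with the same functions $\ell_Z$ and $s_B$.

### A.3 Distributions with known one-coordinate predictors

A density matrix $\rho$ is positive semidefinite with trace one. Its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. We use three published facts.

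- The relative entropy $S(\rho\|\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$ does not increase under completely positive trace-preserving maps (Lindblad, 1975).
- Suppose two $a\times a$ density matrices have trace distance $x=\frac12\|\omega-\omega'\|_1$. Then $|S(\omega)-S(\omega')|\le x\log(a-1)+H(x,1-x)$ (Audenaert, 2007). This is at most $2\alpha\sqrt x$.
- For a unit vector $v$, the trace distance between $\omega$ and $vv^\top$ is at most $\sqrt{1-v^\top\omega v}$ (Fuchs & van de Graaf, 1999).

**Lemma 2.** *Let $|U|\le D$ and $\emptyset\ne C\subset\mathcal Y^U$. For each $i\in U$, let $\kappa_i(\cdot\mid y_{-i})$ be any conditional distribution on $\mathcal Y$. Given $s,\xi\ge0$ and $N\ge1$, put*

$$
\Lambda=\log|C|-s+6\alpha(\tau D+\tau^{-3}\xi).
$$

*Call a distribution $\nu$ on $C$ admissible if its support has at most $N$ points and*

$$
\sum_iH_\nu(Y_i\mid Y_{-i})\ge s,\qquad
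\sum_i\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid Y_{-i})\,\|\,\kappa_i(\cdot\mid Y_{-i})\big)\le\xi .
$$

*If an admissible distribution exists, then $\Lambda\ge0$, and there is a list of sets, determined by $(C,\kappa,s,\xi,N)$, such that:*

- *the list has at most $(1+4\sqrt{\Lambda+1})^{e^{\Lambda+1}}$ members;*
- *each member has at most $16(\Lambda+1)N$ points;*
- *every admissible $\nu$ gives some member mass at least $1/(16(\Lambda+1))$.*

*Proof.* **One coordinate.** Let $\omega$ be an $a\times a$ density matrix and $\kappa$ a probability vector. Put $\epsilon=1-\sqrt\kappa^{\,\top}\omega\sqrt\kappa$. Taking diagonals does not increase trace distance, and $\epsilon^{1/4}\le\tau+\tau^{-3}\epsilon$. The last two facts therefore give

$$
\max\big\{S(\omega),\ |H(\operatorname{diag}\omega)-H(\kappa)|\big\}\le2\alpha(\tau+\tau^{-3}\epsilon).\tag{2}
$$

**All coordinates.** Let $\rho$ be a density matrix indexed by $\mathcal Y^U$ and supported on $C$. Let $\Phi_i$ set to zero the entries $(y,y')$ with $y_i\ne y_i'$. These maps commute, and they are completely positive and trace-preserving. They satisfy $S(\rho\|\Phi_i\rho)=S(\Phi_i\rho)-S(\rho)$.

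Write $\Phi$ for the product of all the $\Phi_i$, and use subscripts for partial products. Telescoping, and then applying $\Phi_{>i}$ to both arguments of the $i$th term, gives

$$
S(\Phi\rho)-S(\rho)=\sum_iS(\Phi_{<i}\rho\,\|\,\Phi_{\le i}\rho)\ge\sum_iS(\Phi_{-i}\rho\,\|\,\Phi\rho).\tag{3}
$$

The matrix $\Phi_{-i}\rho$ is block diagonal. Its blocks have the form $p(y_{-i})\,\omega_{y_{-i}}$, where $p$ is a probability distribution and each $\omega_{y_{-i}}$ is an $a\times a$ density matrix. So the $i$th term on the right of (3) equals $\mathbb E_p[H(\operatorname{diag}\omega)-S(\omega)]$.

Let $\Pi_i$ be the block-diagonal projection that, for each $y_{-i}$, projects onto $\sqrt{\kappa_i(\cdot\mid y_{-i})}$. Let $\mathsf H_i$ be multiplication by $H(\kappa_i(\cdot\mid y_{-i}))$. Let $W$ be the principal submatrix, indexed by $C$, of

$$
(\log|C|)I+\sum_i\Big[-\mathsf H_i+4\alpha\big(\tau I+\tau^{-3}(I-\Pi_i)\big)\Big].
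$$

Since $S(\Phi\rho)\le\log|C|$, inequalities (2) and (3) yield

$$
S(\rho)\le\operatorname{tr}(\rho W).\tag{4}
$$

Taking $\rho$ of rank one shows $W\succeq0$. Let $\mathcal V$ be the span of the eigenvectors of $W$ with eigenvalue at most $\Lambda+1$. Taking $\rho$ to be the normalized projection onto $\mathcal V$ shows $\dim\mathcal V\le e^{\Lambda+1}$.

**The list.** Let $\nu$ be admissible and $\psi=\sqrt\nu$. For probability vectors $u$ and $\kappa$, Jensen's inequality gives $1-\langle\sqrt u,\sqrt\kappa\rangle^2\le\mathrm{KL}(u\|\kappa)$. Hence $\sum_i\psi^\top(I-\Pi_i)\psi\le\xi$. Applying (2) to the rank-one blocks of $\psi\psi^\top$ gives

$$
\sum_i\psi^\top\mathsf H_i\psi\ge s-2\alpha(\tau D+\tau^{-3}\xi).
$$

Thus $0\le\psi^\top W\psi\le\Lambda$. By Markov's inequality, the projection of $\psi$ onto $\mathcal V$ has squared norm at least $w=1/(\Lambda+1)$.

Fix a $\sqrt w/2$-net of the unit sphere of $\mathcal V$ with at most $(1+4/\sqrt w)^{\dim\mathcal V}$ points. For each net point $f$, list the set $C_f=\{y:f(y)^2\ge w/(16N)\}$. It has at most $16N/w$ points.

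Some net point satisfies $\langle f,\psi\rangle\ge\sqrt w/2$. By Cauchy–Schwarz, the points of $\operatorname{supp}\nu\setminus C_f$ contribute at most $\sqrt w/4$ to this inner product, and those of $C_f$ contribute at most $\sqrt{\nu(C_f)}$. So $\nu(C_f)\ge w/16$. ∎

### A.4 Repair

Call a nonempty set $\Omega\subset\operatorname{supp}q$ a *type* if $\varphi\le\eta$ on $\Omega$, and $\lfloor\ell\rfloor$ and every $\lambda_B:=\lfloor s_B\rfloor$ are constant on $\Omega$. The probabilities of two points of a type differ by a factor of at most $e$. Fix a type $\Omega$.

Let $V_u$ be the union of the first $u$ blocks, and put $\lambda(u)=\sum_{B\subset V_u}\lambda_B$. A *level-$u$ slice* is a subset $\sigma\subset\mathcal Y^d$ obtained by fixing the coordinates outside $V_u$. Write $\Omega_\sigma=\Omega\cap\sigma$.

**Lemma 3.** *Let $\sigma$ be a level-$u$ slice with $u\ge1$. Let $C\subset\sigma$ satisfy $0<|C|\le e^{4\alpha m}|\Omega_\sigma|$. There is $C'\subset\sigma$ with*

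$$
|C'|\le e^{2\alpha m}|\Omega_\sigma|,\qquad q\big((\Omega\cap C)\setminus C'\,\big|\,\sigma\big)\le e^{-g},
$$

*which can be described, given $C$ and $u$, by $|\Omega_\sigma|\exp(-\lambda(u)+O(R))$ bits.*

*Proof.* Start with $C'=\emptyset$. As long as $E=(\Omega\cap C)\setminus C'$ has $q(E\mid\sigma)>e^{-g}$, perform the following round with $\mu=q(\cdot\mid E)$.

**Entropy.** Apply Lemma 1(c) to $q(\cdot\mid\sigma)$ in each block of $V_u$, and delete the resulting coordinates. At most $t^2z=m$ coordinates are deleted. Let $U\subset V_u$ be the remaining set and $\nu$ the marginal of $\mu$ on $U$. Removing conditioning increases entropy, and $t^2(gm/z+z\log a)\le2M$. Therefore

$$
\sum_{i\in U}H_\nu(Y_i\mid Y_{U\setminus\{i\}})\ge s:=\max\{0,\lambda(u)-2M\}.\tag{5}
$$

**Predictors.** Let $C_U$ be the projection of $C$ to $U$, and let $\zeta$ be uniform on $C_U$. Since $\Omega$ is a type, $H(\mu)\ge\log|E|-1$ and $|E|\ge e^{-g-1}|\Omega_\sigma|$. Also $H(\nu)\ge H(\mu)-m\log a$. Hence

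$$
\mathrm{KL}(\nu\|\zeta)=\log|C_U|-H(\nu)\le5\alpha m.\tag{6}
$$

For $i\in U$ in group $J$, let $\kappa_i$ be the conditional law under $\zeta$ of coordinate $i$, given $U\setminus J$ and the earlier coordinates of $U\cap J$. Where this is undefined, use the uniform law. These predictors depend only on $C$ and $U$.

For a group $J\subset V_u$,

$$
\begin{aligned}
\sum_{i\in U\cap J}\mathbb E_\nu[-\log\kappa_i(Y_i\mid Y_{-i})]
&=\mathbb E_\nu[-\log\zeta(Y_{U\cap J}\mid Y_{U\setminus J})]\\
&\le H_\nu(Y_{U\cap J}\mid Y_{U\setminus J})+5\alpha m\\
&\le H_\mu(Y_J\mid Y_{-J})+6\alpha m\\
&\le\mathbb E_\mu\ell_J+6\alpha m.
\end{aligned}
$$

The three inequalities use (6), the bound on the number of deleted coordinates, and Lemma 1(a). At most one group lies partly in $V_u$, and it contributes at most $M\log a+5\alpha m$.

On $\Omega$ we have $\sum_{J\subset V_u}\ell_J\le\lambda(u)+t^2+\eta$. Summing over groups and subtracting (5) gives

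$$
\sum_{i\in U}\mathbb E_\nu\mathrm{KL}\big(\nu(\cdot\mid Y_{-i})\,\|\,\kappa_i\big)\le\eta+t^2+7\alpha M+2M\le11\eta .
$$

**Selection.** Apply Lemma 2 to $C_U$ with $\xi=11\eta$ and $N=|\Omega_\sigma|$. Then

$$
0\le\Lambda\le\log|\Omega_\sigma|-\lambda(u)+O(R),\qquad \Lambda\le t^{O(1)}.
$$

Choose a listed set of $\nu$-mass at least $t^{-O(1)}$. Add to $C'$ all points of $\sigma$ whose projection lies in that set. This adds at most $t^{O(1)}a^m|\Omega_\sigma|$ points.

The round is described by $U$, the integers $s$ and $N$, and an index in the list. This takes $t^{O(1)}e^\Lambda$ bits.

Each round multiplies $q(E)$ by at most $1-t^{-O(1)}$, so the process stops after $t^{O(1)}$ rounds. The bounds on size and description length follow. ∎

### A.5 Thinning

**Lemma 4.** *For every type $\Omega$ there is a set $C$ with*

$$
|C|\le e^{2\alpha m}|\Omega|,\qquad q(\Omega\setminus C)\le6t^2e^{-g},
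$$

*which can be described by $|\Omega|\exp(-\sum_B\lambda_B+O(R))$ bits.*

*Proof.* We construct sets $C_u$ for $u=0,\dots,d/m$. Each nonempty intersection of $C_u$ with a level-$u$ slice has its own self-contained description, called a *record*. Let $b_u$ be the total length of the records. For an absolute constant $c_0$, we maintain

$$
|C_u|\le e^{2\alpha m}|\Omega|,\qquad q(\Omega\setminus C_u)\le6ue^{-g},\qquad
b_u\le|\Omega|e^{-\lambda(u)+c_0R+2ut^5}.\tag{7}
$$

For $u=0$, take $C_0=\Omega$ and write down each point.

For the inductive step, let $B$ be block $u$ and put $G=\Omega\cap C_{u-1}$. A *fiber* is a set obtained by fixing all coordinates outside $B$. Its points lie in distinct level-$(u-1)$ slices and in a single level-$u$ slice.

Call a fiber $F$ *heavy* if $q(F)>0$ and $q(G\mid F)\ge e^{-g}$. The points of $G$ in other fibers have total mass at most $e^{-g}$. For a heavy fiber, Lemma 1(b) applied to $q(\cdot\mid F)$ gives

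$$
|G\cap F|\ge e^{\lambda_B-gm/z}=e^{\lambda_B-t^5}.
$$

Keep each record independently with probability $\beta=\min\{1,ge^{t^5-\lambda_B}\}$. Let $\widetilde C$ be the union of the fibers that meet a set described by a kept record. Each heavy fiber is included with probability at least $1-e^{-g}$.

By Markov's inequality, we can fix an outcome in which the missed heavy fibers have mass at most $3e^{-g}$ and the kept records have total length at most $3\beta b_{u-1}$. In every outcome, $|\widetilde C|\le a^m|C_{u-1}|\le e^{3\alpha m}|\Omega|$.

Discard each level-$u$ slice with $|\widetilde C\cap\sigma|>e^{4\alpha m}|\Omega_\sigma|$. These slices contain at most $e^{-\alpha m}|\Omega|$ points of $\Omega$. Those points have total mass at most $e^{1-\alpha m}\le e^{-g}$.

In every other slice that meets $\widetilde C$, apply Lemma 3 to $\widetilde C\cap\sigma$. Let $C_u$ be the union of the resulting sets. This loses further mass at most $e^{-g}$, so the first two bounds in (7) hold.

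The new record of a slice consists of the kept records inside it, which determine $\widetilde C\cap\sigma$, followed by the repair bits. Consequently

$$
b_u\le O(1)\Big(3\beta b_{u-1}+|\Omega|e^{-\lambda(u)+O(R)}\Big).
$$

This gives the third bound if $c_0$ is at least the constant in Lemma 3 and $t$ is large.

At $u=d/m\le t^2$ there is only one slice, and $2ut^5\le2M=O(R)$. ∎

### A.6 Proof of Theorem 4

Call $y$ *good* if $\varphi(y)\le\eta$, $\Delta(y)\le\log n-c_1R$ and $\ell(y)\le d\log a$. Since $0\le\ell_Z\le\ell$, good points satisfy $0\le s_B\le t^{11}$. They therefore split into at most $(t^{11}+1)^{t^2+1}\le e^{g/2}$ types.

For such a type $\Omega$ and any $y\in\Omega$, we have $|\Omega|\le e^{\ell(y)+1}$. Hence

$$
\log|\Omega|-\sum_B\lambda_B\le\Delta(y)+\eta+t^2+1\le\log n-c_1R+O(R).
$$

If $c_1$ is large enough, the sets given by Lemma 4 for all these types have a joint description of at most $n$ bits.

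Let $q'$ put weight $1/2$ on the uniform law on $\mathcal Y^d$, and divide the remaining weight equally among the uniform laws on the nonempty described sets. If there are none, let $q'$ be uniform. Let $\mathcal Q_d$ consist of all distributions obtained in this way from descriptions of at most $n$ bits.

It remains to bound $\log(q(y)/q'(y))$.

- If $y$ is good and covered by the set of its type $\Omega$, the ratio is at most $2e^{g/2}e^{2\alpha m}|\Omega|q(y)\le e^{O(\alpha m)}$.
- If $\ell(y)>d\log a$, the ratio is at most $2$.
- For every $y$, the ratio is at most $2a^d$.

The uncovered good points have mass at most $6t^2e^{-g/2}$, so they contribute $O(1)$. Taking the expectation under $q$ proves the theorem. ∎

## B. Detailed Proof of the Upper Bound

### B.1 Two estimates

**Lemma 5.** *Every $q$ on $\mathcal Y^d$ satisfies*

$$
\mathbb E_q\varphi\le\sum_JH(Y_J\mid Y_{-J})-\sum_iH(Y_i\mid Y_{-i})+2t^4 .
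$$

*Proof.* Put $\chi_J=\ell_J-\sum_{B\subset J}s_B$. By Lemma 1(d), $\sum_J\mathbb E\chi_J$ is at most the difference of the two entropy sums.

Suppose $E=\{\chi_J\le-v\}$ has probability $e^{-\gamma}>0$, and let $\mu=q(\cdot\mid E)$. Lemma 1(a), the chain rule and Lemma 1(b) give

$$
\mathbb E_\mu\ell_J\ge H_\mu(Y_J\mid Y_{-J})\ge\sum_{B\subset J}H_\mu(Y_B\mid Y_{-B})\ge\sum_{B\subset J}\mathbb E_\mu s_B-\gamma M/z .
$$

So $\gamma\ge vz/M$. The negative part of $\chi_J$ therefore has mean at most $M/z=t^3$. Now sum the identity $|\chi_J|=\chi_J+2(\chi_J)_-$ over at most $t$ groups. ∎

**Lemma 6.** *For $S\subset[K]$ of size $k$, let $f_S=-\log q_X(Y_S)$. Then*

$$
\mathbb E[f_S\mid\mathcal T]=\sum_{j<k}L_j(\mathcal T),\qquad
\mathbb E\big|f_S-\mathbb E[f_S\mid\mathcal T]\big|\le\alpha\sqrt{2k}.
$$

*Proof.* The variable $f_S$ depends only on the examples indexed by $S$. These are i.i.d. given $\mathcal T$, so the chain rule gives the identity. The Efron–Stein inequality gives

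$$
\mathbb E\operatorname{Var}(f_S\mid\mathcal T)\le\sum_{i\in S}\mathbb E(f_S-f_{S\setminus\{i\}})^2.
$$

Each difference equals $-\log q_X(Y_i\mid Y_{S\setminus\{i\}})\ge0$. It exceeds $\log a+v$ with probability at most $e^{-v}$, so its second moment is at most $\alpha^2+1\le2\alpha^2$. ∎

### B.2 Proof of Theorem 1

Take $t=\lceil K^{1/8}\rceil$, so that $K\le D\le256K$ and $\tau\le K^{-1/80}$. If $t$ is below the required absolute constant, or if $\alpha>t$, then $\delta\ge\log a$ for large $c$. In that case let $\mathcal Q$ contain only the uniform law, which gives $\mathcal E\le\log a$.

Otherwise, for each positive multiple $d\le K$ of $M$, extend the members of $\mathcal Q_d$ by independent uniform labels on the last $K-d$ coordinates. Let $\mathcal Q$ be the union of these families. It has at most $t2^{n+1}$ members.

**A flat part of the curve.** Consider the $\lceil\sqrt t\rceil$ largest multiples $d\le K$ of $M$. The intervals $[d-M,d-1]$ are disjoint, and $L_k$ is non-increasing. So one such $d$ satisfies

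$$
L_{d-M}-L_{d-1}\le\frac{\log a}{\sqrt t},\qquad K-d\le\frac{2D}{\sqrt t}.
$$

Define $\varphi$ and $\Delta$ from the marginal of $q_X$ on its first $d$ coordinates. Exchangeability and Lemma 5 give

$$
\mathbb E\varphi\le d(L_{d-M}-L_{d-1})+2t^4=O(\alpha D/\sqrt t).
$$

Hence $\mathbb P(\varphi>\eta)=O(\tau)$.

**Comparison with the area.** We have $\Delta=f_{[d]}-\sum_J(f_{[d]}-f_{[d]\setminus J})$. By Lemma 6,

$$
\mathbb E[\Delta\mid\mathcal T]=\sum_{k<d}L_k(\mathcal T)-\frac dM\sum_{k=d-M}^{d-1}L_k(\mathcal T)\le A_K(\mathcal T).
$$

The same lemma gives $\mathbb E|\Delta-\mathbb E[\Delta\mid\mathcal T]|\le(2t+1)\alpha\sqrt{2D}$. Thus $\mathbb P(\Delta>A_K(\mathcal T)+R)=O(\tau)$.

The uniform extension adds at most $(K-d)\log a$ to the divergence. Applying Theorem 4 for each value of $X$ now yields

$$
\mathbb E\min_{q'\in\mathcal Q}\mathrm{KL}(q_X\|q')\le O(\alpha\tau K)+K\log a\cdot\mathbb P\big(A_K(\mathcal T)>\log n-(c_1+1)R\big).\tag{8}
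$$

**Learning the approximation.** Fix $x$. Averaged over the training tasks, the vectors $y^{(1)},\dots,y^{(n)}$ are i.i.d. from $q_x$. Let $\hat q_j$ be the posterior predictive law after $j$ of them, under the uniform prior on $\mathcal Q$. The chain rule gives

$$
\sum_{j=0}^n\mathbb E\,\mathrm{KL}(q_x\|\hat q_j)
=\mathrm{KL}\Big(q_x^{\otimes(n+1)}\,\Big\|\operatorname*{avg}_{q'\in\mathcal Q}q'^{\otimes(n+1)}\Big)
\le\log|\mathcal Q|+(n+1)\min_{q'}\mathrm{KL}(q_x\|q').
$$

The kernel $Q_x$ averages $\hat q_j$ over $j$ and over the label draws. By convexity,

$$
\mathbb E\,\mathrm{KL}(q_x\|Q_x)\le\min_{q'}\mathrm{KL}(q_x\|q')+1+\log t.
$$

Combining this with (1), (8) and $R=O(\alpha^2K^{79/80})$ proves the theorem. ∎

## C. Detailed Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

**Construction.** Let $\mathcal X$ be a disjoint union of sets $\mathcal X_0,\dots,\mathcal X_r$, each of size $K^3$. An input falls in $\mathcal X_j$ with probability $w_j$ and is uniform there.

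Take a tree of depth $r$ in which each node at depth $j-1$ has $\lceil a^{w_j\theta_jK}\rceil$ children. Give each node at depth $j\ge1$ an independent uniform labelling of $\mathcal X_j$.

A labelled tree defines a task distribution. A task picks a uniform leaf, uses the labellings on the path to that leaf, and draws a fresh uniform labelling of $\mathcal X_0$.

**The learning curve.** Put

$$
F_j(v)=\sum_{1\le i\le j}w_i\theta_i+v\Big(w_0+\sum_{i>j}w_i\Big),\qquad
F(v)=\min_{0\le j\le r}F_j(v)=\int_0^vf .
$$

Fix $v\in(0,1]$ and let $k=\lfloor vK\rfloor$. Define $f_{[k]}$ as in Lemma 6, conditionally on the tree.

The first $k$ labels are determined by the task's node at depth $j$ together with the labels of inputs outside $\mathcal X_1\cup\dots\cup\mathcal X_j$. Minimizing over $j$ gives $\mathbb Ef_{[k]}\le KF(v)\log a+o(K)$.

With probability $1-o(1)$, the inputs are distinct and $kw_j+o(K)$ of them lie in each $\mathcal X_j$. Condition on such inputs. Then $\mathbb Ee^{-f_{[k]}}$ is the probability that two tasks from the same random tree agree on them. Splitting according to the depth of their last common ancestor gives

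$$
\mathbb Ee^{-f_{[k]}}\le\sum_{j=0}^ra^{-KF_j(v)+o(K)}.
$$

By Markov's inequality, $f_{[k]}\ge KF(v)\log a-o(K)$ with probability $1-o(1)$. Together with nonnegativity and the bound on the mean, this gives $f_{[k]}/K\to F(v)\log a$ in $L^1$.

Taking conditional expectations given the tree and the task, we obtain

$$
\frac1K\sum_{k<\lfloor vK\rfloor}L_k(\mathcal T)\to F(v)\log a\quad\text{in }L^1.\tag{9}
$$

A diagonal argument gives sets of *regular* trees, of probability $1-o(1)$, such that (9) holds for all rational $v$ along every sequence of regular trees. Along such a sequence, monotonicity of $L_k$ gives item 1.

A new input from $\mathcal X_0$ always costs $\log a$, so $\min_kL_k(\mathcal T)\ge w_0\log a-o(1)$. Applying (9) on an interval to the right of $\theta_r$ gives the matching upper bound in probability. With (9) at $v=1$, this proves item 2.

**The loss.** The tree has at least $a^{\mathsf AK}$ leaves. With probability $1-o(1)$, the test leaf is therefore not a training leaf. In that case, the label of any new input from $\mathcal X_0\cup\mathcal X_r$ is uniform given everything the method has seen. Averaged over trees, every method thus has loss at least $(w_0+w_r)\log a-o(1)$ at each shot count.

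This bound persists when we restrict to regular trees. To see this, mix the method's prediction with the uniform law, giving the latter weight $\xi$. The loss rises by at most $-\log(1-\xi)$ and becomes bounded by $\log(a/\xi)$. Irregular trees then contribute $o(1)$, and we let $\xi\to0$ slowly.

Hence, on some regular tree, the average loss over $\theta_rK\le k<K$ is at least $(w_0+w_r)\log a-o(1)$. The Bayes loss over that range averages $w_0\log a+o(1)$. The excess at the other shot counts is nonnegative, which proves item 3. ∎

### C.2 Proof of Proposition 1

Given the fresh episode, each training task agrees with it with probability $e^{-f_{[K]}}$. The probability in question is therefore at most $\mathbb E\min\{1,ne^{-f_{[K]}}\}$.

By Lemma 6, $f_{[K]}\ge\sum_{k<K}L_k(\mathcal T)-K^{3/4}$ except with probability $O(\alpha K^{-1/4})$. When this holds and the sum exceeds $\log n+2K^{3/4}$, we have $ne^{-f_{[K]}}\le e^{-K^{3/4}}$. ∎

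### C.3 Proof of Theorem 3

Let $P_X$ be uniform on $2hK$ points, and draw a uniform perfect matching $\pi$ of them. A task gives both ends of each pair a common fair bit, independently across pairs. Every task has $L_k(\mathcal T)=(1-\frac1{hK})^k\log2$, so $A_K(\mathcal T)\le K/(2h)$.

Write the augmentation as $Q_x=\operatorname{avg}_{S\in[n]^b}Q_x^S$, where $Q^S$ depends only on the tasks indexed by $S$. Those tasks divide $\mathcal X$ into at most $2^b$ *cells* according to their label vectors. Call $(x,y)$ *far from $S$* if every labelling that is constant on cells disagrees with $y$ on at least $K/8$ distinct inputs.

**A fresh episode is far from every tuple.** The expected number of pairs hit by the inputs is at least $(1-e^{-1})K$. By bounded differences, at least $K/2$ pairs are hit with probability $1-o(1)$. Their test labels are independent fair bits.

By Hoeffding's inequality and a union bound, the episode fails to be far from some $S$ with probability at most

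$$
o(1)+n^b\,2^{2^b}e^{-K/16}=o(1).
$$

**A far labelling is unlikely to respect the matching.** Suppose $(x,y)$ is far from $S$ and gives equal labels to repeated inputs. Compare $y$ with its majority label in each cell. Some cell must contain at least $\beta=K/2^{b+3}$ distinct inputs of each label.

Given $x$ and the tasks in $S$, the matching is uniform within each cell. Reveal the partners of that cell's zero-labelled inputs one at a time. There are at least $\beta/2$ reveals. Until a one-labelled partner appears, each reveal produces one with probability at least $\beta/(2hK)$. So $y$ respects $\pi$ with probability at most

$$
\exp\big(-\beta^2/(4hK)\big)=e^{-3\gamma K},\qquad \gamma:=\frac{2^{-2b-8}}{3h}.
$$

**Conclusion.** Given $\pi$, the test task is independent of the training tasks. Therefore

$$
\mathbb E\Big[\frac{Q_X^S(Y)}{q_X(Y)}\mathbf 1_{\text{far from }S}\Big]
=\mathbb E\sum_yQ_X^S(y)\,\mathbf 1_{(X,y)\text{ far from }S}\,\mathbf 1_{q_X(y)>0}\le e^{-3\gamma K}.
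$$

Average over $S$ and apply Markov's inequality. With probability $1-o(1)$, we have $\log(q_X(Y)/Q_X(Y))\ge2\gamma K$. The negative part of this logarithm has mean at most $\mathbb E[Q_X(Y)/q_X(Y)]\le1$.

Thus, for large $K$, some matching has $\mathbb E\,\mathrm{KL}(q_X\|Q_X)\ge\gamma K$. The augmentation is sequential, so (1) is an equality and $\mathcal E\ge\gamma$. ∎
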